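\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of the Compensation Lower Bound\\ for Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the known-compensation multi-armed bandit (KCMAB) problem, in which a controller pays greedy short-term players to explore. Wang and Huang proved that an algorithm with regret $o(T^\alpha)$ for all $\alpha>0$ must pay $\Omega(\sum_i \Delta_i\log T/KL_i)$ on certain Bernoulli instances, even if it knows the horizon $T$. Here $\Delta_i$ and $KL_i$ are the gap and the Kullback--Leibler divergence between arm $i$ and the best arm. Their proof analyzes an optimal stopping problem by dynamic programming. We replace that analysis by a single event that does not depend on the algorithm, and whose probability is bounded in a few lines. The resulting proof is self-contained, improves the constant on the original instances, and applies to every instance.
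\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, one of $N$ arms is pulled in each of $T$ time slots and returns a random reward. A controller who wants small regret on all instances has to explore: each sub-optimal arm must be pulled $\Omega(\log T)$ times \cite{LR}. In the KCMAB model of Wang and Huang \cite{WH}, the arms are pulled by short-term players, who prefer the largest empirical mean. To have another arm pulled, the controller must pay the difference of the empirical means. The main theorem of \cite{WH}, Theorem~1 there, says that these payments must also be of order $\log T$.

This does not follow directly from the regret lower bound, because payments depend on empirical means and the controller chooses when to explore. For example, take two Bernoulli arms that have each been pulled once, and suppose that the better arm returned $0$. A controller who knows $T$ can now have the worse arm pulled $\lceil\log^2T\rceil$ times at no cost. More generally, the controller can wait for the empirical mean of the best arm to dip, and explore at that moment.

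Our proof does not study how well such a moment can be chosen. With probability bounded away from zero, the empirical mean of the best arm \emph{never} falls below a suitable threshold. On that event, timing is of no help.

\subsection{Related works}

Two proofs appear in \cite{WH}. The first (their Appendix~A) allows a known horizon. It encodes the history of the best arm as a binary string and converts the law of this string into a randomized stopping rule. It then shows that a dynamic program is optimal among such rules, and estimates the value of the program. This gives the constant $1/4$ for Bernoulli arms with $\mu_1\ge0.9$ and $\mu_2\le 0.2$. We know of no other proof for a known horizon.

The second (their Appendix~B, credited to an anonymous reviewer) is shorter and covers all instances, but needs the algorithm to be independent of $T$. It finds a fixed time after which all empirical means are accurate with high probability. As the example above shows, such a time need not exist when $T$ is known. Wang et al.\ \cite{WXLLW} use an argument of this second kind for linear bandits.

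Our tools are classical. Lemma~\ref{lem:max} is a special case of the maximal ergodic theorem \cite{YK}, and we prove it by Garsia's argument \cite{Garsia}; see also Steele \cite{Steele}. Fact~\ref{fact:LR} and its change-of-measure proof are due to Lai and Robbins \cite{LR}. Both proofs in \cite{WH} cite this fact and multiply the number of pulls by a price per pull, and we keep that outline. The idea closest to ours in the bandit literature is in Banihashem et al.\ \cite{BHSS}. To show that greedy players can fail to learn, they use the event that the running average of the \emph{worse} arm always stays above a threshold, and bound its probability with an exponential martingale. We use such an event for the best arm.

\subsection{Our contributions}

\begin{enumerate}
\item We prove Theorem~1 of \cite{WH}, for algorithms that may know $T$, without stopping rules, dynamic programming or concentration inequalities. We obtain the constant $1/3$ on a family containing the original instances, and an explicit bound on every instance.
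\item When $T$ is unknown, the same counting step recovers Proposition~2 of \cite{WH}, now with constant $1$.
\end{enumerate}
The upper bounds that \cite{WH} proves for particular algorithms are separate results, and we do not revisit them.

\section{Model and notations}

Let $\mathcal D$ be either the class of Bernoulli distributions or the class of all distributions on $[0,1]$. An instance consists of reward distributions $D_1,\dots,D_N\in\mathcal D$ with a unique best arm. For the analysis only, we order the means as $\mu_1>\mu_2\ge\dots\ge\mu_N$, and we put $\Delta_i=\mu_1-\mu_i$. We write $KL$ for the Kullback--Leibler divergence, with the convention $1/\infty=0$.

As is standard, we draw all rewards in advance. Arm $i$ has a \emph{tape} $X_{i,1},X_{i,2},\dots$ of samples from $D_i$, and its $n$-th pull returns $X_{i,n}$. These samples are independent of each other and of the random seed used by the algorithm and for breaking ties. Let $\bar X_{i,n}=(X_{i,1}+\dots+X_{i,n})/n$.

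As in \cite{WH}, the first $N$ slots are used to pull each arm once. In a later slot $t$, let $\hat\mu_j(t)$ be the average of the rewards seen so far from arm $j$. The controller offers compensations $c_j(t)$, and the player pulls an arm maximizing $\hat\mu_j(t)+c_j(t)$ and is paid the offer for that arm. All compensations are nonnegative.

Let $N_i(T)$ be the number of pulls of arm $i$ in the $T$ slots, and $Com_i(T)$ the expected total payment for them. The regret and the compensation are
\[
Reg(T)=\sum_i\Delta_i\,\E[N_i(T)],\qquad Com(T)=\sum_i Com_i(T).
\]
An algorithm may use a different randomized policy for each $T$. It is \emph{consistent} if $Reg(T)=o(T^\alpha)$ for every instance and every $\alpha>0$.

\section{Compensation lower bound}

We use only one consequence of the players' rule.

\begin{fact}\label{fact:price}
A pull of arm $i$ in a slot $t>N$ costs at least $\hat\mu_1(t)-\hat\mu_i(t)$.
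\end{fact}

Indeed, $\hat\mu_i(t)+c_i(t)\ge\hat\mu_1(t)+c_1(t)\ge\hat\mu_1(t)$ in such a slot.

\begin{theorem}\label{thm:main}
Every consistent algorithm satisfies, on every instance,
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}\frac{Com(T)}{\log T}\ \ge\ \sum_{i=2}^N\frac{\left(\sqrt{1-\mu_i}-\sqrt{1-\mu_1}\right)^2}{KL(D_i,D_1)}.
\end{equation}
In particular, if $\Delta_2\ge3(1-\mu_1)$, then
\begin{equation}\label{eq:third}
\liminf_{T\to\infty}\frac{Com(T)}{\log T}\ \ge\ \frac13\sum_{i=2}^N\frac{\Delta_i}{KL(D_i,D_1)}.
\end{equation}
\end{theorem}

The Bernoulli instances of \cite{WH} have $\Delta_2\ge0.7$ and $1-\mu_1\le0.1$, so \eqref{eq:third} contains their Theorem~1. On an arbitrary instance, the $i$-th numerator in \eqref{eq:main} is at least $\Delta_i^2/4$, so \eqref{eq:third} still holds with $\Delta_2/4$ in place of $1/3$.

\medskip\noindent\textbf{Proof Sketch:}
Take a threshold $\theta\in(\mu_i,\mu_1)$. With probability at least $(\mu_1-\theta)/(1-\theta)$, no running average on the tape of arm $1$ is below $\theta$. In that case the $(n+1)$-th pull of arm $i$ costs at least $\theta-\bar X_{i,n}$, whenever it takes place. The tapes are independent, so this amount has conditional mean $\theta-\mu_i$. A consistent algorithm makes at least about $\log T/KL(D_i,D_1)$ such pulls. Multiplying the three quantities and choosing $\theta$ gives \eqref{eq:main}. The complete proof is in Appendix~\ref{app:main}. $\Box$

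\medskip
If the horizon is unknown, no constant factor is lost. This is proved in Appendix~\ref{app:unknown}.

\begin{proposition}\label{prop:unknown}
Every consistent algorithm whose policy does not depend on $T$ satisfies, on every instance,
\[
\liminf_{T\to\infty}\frac{Com(T)}{\log T}\ \ge\ \sum_{i=2}^N\frac{\Delta_i}{KL(D_i,D_1)}.
\]
\end{proposition}

\section{Conclusion}

The price of each exploratory pull can be bounded from below by a function of the reward tapes alone. The algorithm then enters only through the number of pulls, which the Lai--Robbins bound controls. This is why the compensation lower bound needs no analysis of optimal stopping, even when the horizon is known.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We need two classical statements. Both are proved at the end of this section.

\begin{lemma}\label{lem:max}
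Let $X_1,X_2,\dots$ be i.i.d.\ in $[0,1]$ with mean $\mu$, and let $\theta<1$. The event $G$ that $X_1+\dots+X_n\ge n\theta$ for all $1\le n\le T$ satisfies
\[
\Pr[G]\ge\frac{\mu-\theta}{1-\theta}.
\]
\end{lemma}

\begin{fact}[Lai and Robbins \cite{LR}]\label{fact:LR}
If the algorithm is consistent, $i\ge2$ and $0<\gamma<1/KL(D_i,D_1)$, then $\Pr[N_i(T)\le\gamma\log T]\to0$ as $T\to\infty$.
\end{fact}

Arms with infinite divergence contribute nothing to \eqref{eq:main}, so fix $i\ge2$ with $KL(D_i,D_1)<\infty$. This forces $\mu_1<1$. Fix $0<\gamma<1/KL(D_i,D_1)$ and put $k=\lfloor\gamma\log T\rfloor$.

Let $x=\sqrt{1-\mu_i}$, $y=\sqrt{1-\mu_1}$ and $\theta=1-xy$, so that $\mu_i<\theta<\mu_1$. Define
\[
G=\{\bar X_{1,m}\ge\theta\text{ for all }1\le m\le T\},\qquad g_n=\I[G]\,(\theta-\bar X_{i,n}).
\]
If arm $i$ is pulled for the $(n+1)$-th time in slot $t\le T$, where $n\ge1$, then $\hat\mu_i(t)=\bar X_{i,n}$, and $\hat\mu_1(t)\ge\theta$ on $G$. By Fact~\ref{fact:price} and the nonnegativity of payments, this pull costs at least $g_n$.

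Hence the total payment for arm $i$ is at least $g_1+\dots+g_k$ when $N_i(T)>k$. Otherwise it is at least $0\ge g_1+\dots+g_k-k$, because each $g_n\le1$. Taking expectations,
\begin{equation}\label{eq:count}
Com_i(T)\ \ge\ \sum_{n=1}^k\E[g_n]-k\Pr[N_i(T)\le k].
\end{equation}
The tapes of arms $1$ and $i$ are independent, so Lemma~\ref{lem:max} gives
\[
\E[g_n]=\Pr[G]\,(\theta-\mu_i)\ \ge\ \frac{xy-y^2}{xy}\,(x^2-xy)=(x-y)^2.
\]
With Fact~\ref{fact:LR}, we obtain $\liminf_{T}Com_i(T)/\log T\ge\gamma(x-y)^2$. Letting $\gamma\uparrow1/KL(D_i,D_1)$ and summing over $i$ proves \eqref{eq:main}.

Finally, $\Delta_i=x^2-y^2$. If $\Delta_2\ge3y^2$, then $x\ge2y$, and so $(x-y)^2=\Delta_i\frac{x-y}{x+y}\ge\Delta_i/3$. This proves \eqref{eq:third}. $\Box$

\subsection{Proof of Lemma \ref{lem:max}}

With empty sums equal to $0$, let
\[
M=\min_{0\le n\le T}\sum_{j=1}^{n}(X_j-\theta),\qquad M'=\min_{0\le n\le T}\sum_{j=2}^{n+1}(X_j-\theta).
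\]
If $G$ fails, the first minimum is attained at some $n\ge1$, and splitting off the first term gives $M\ge X_1-\theta+M'$. If $G$ holds, then $M=0\ge X_1-1+M'$. In both cases,
\[
M-M'\ \ge\ X_1-\theta-(1-\theta)\I[G].
\]
Since $M$ and $M'$ are bounded and have the same distribution, taking expectations gives $0\ge\mu-\theta-(1-\theta)\Pr[G]$. $\Box$

\subsection{Proof of Fact \ref{fact:LR}}

This fact is quoted without proof in \cite{WH}. We include the usual argument, so that the reader can see that it allows the policy to depend on $T$.

Let $D'=(1-\eta)D_1+\eta\delta_1\in\mathcal D$, where $\delta_1$ is the point mass at $1$. Since $D'\ge(1-\eta)D_1$, we have $KL(D_i,D')\le KL(D_i,D_1)-\log(1-\eta)$. We can therefore fix $\eta\in(0,1)$ and $\beta$ with $\gamma KL(D_i,D')<\beta<1$. Write $\Pr'$ and $Reg'$ for the instance in which $D_i$ is replaced by $D'$. There arm $i$ is best, and every other arm has gap at least $\eta(1-\mu_1)>0$.

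Let $k=\lfloor\gamma\log T\rfloor$ and $A=\{N_i(T)\le k\}$. Then $Reg'(T)\ge\eta(1-\mu_1)(T-k)\Pr'[A]$, so consistency gives $T^\beta\Pr'[A]\to0$.

Whether a $(k+1)$-th pull of arm $i$ occurs is determined by $X_{i,1},\dots,X_{i,k}$, the other tapes and the seed. On these variables, the density of $\Pr$ with respect to $\Pr'$ is $e^Z$, where $Z=\sum_{n=1}^k\log\frac{dD_i}{dD'}(X_{i,n})$. Thus
\[
\Pr[A]\ \le\ \Pr[Z>\beta\log T]+T^\beta\,{\Pr}'[A].
\]
By the law of large numbers, $Z/\log T\to\gamma KL(D_i,D')<\beta$ in probability under $\Pr$. Both terms on the right therefore tend to $0$. $\Box$

\section{Proof of Proposition \ref{prop:unknown} ($T$ is unknown)}\label{app:unknown}

As in Appendix~B of \cite{WH}, the point is that the empirical means converge. Take $i$, $\gamma$ and $k$ as in Appendix~\ref{app:main}. The games for different $T$ are now initial segments of one infinite game. For every fixed $m$, Fact~\ref{fact:LR} gives $\Pr[N_i(T)\le m]\to0$, and consistency gives
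\[
\Pr[N_1(T)\le m]\le\frac{Reg(T)}{\Delta_2(T-m)}\to0.
\]
So arms $1$ and $i$ are almost surely pulled infinitely often.

This time, let $g_n\in[-1,1]$ be the value of $\hat\mu_1(t)-\hat\mu_i(t)$ in the slot of the $(n+1)$-th pull of arm $i$. That pull costs at least $g_n$ by Fact~\ref{fact:price}, so \eqref{eq:count} holds again. The strong law of large numbers, applied to the two tapes, gives $g_n\to\Delta_i$ almost surely. By bounded convergence, $\E[g_n]\to\Delta_i$. Now \eqref{eq:count} and Fact~\ref{fact:LR} yield $\liminf_T Com_i(T)/\log T\ge\gamma\Delta_i$. Letting $\gamma\uparrow1/KL(D_i,D_1)$ and summing over $i$ completes the proof. $\Box$

\end{document}
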